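\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\title[Strong solutions of evolution variational inequalities]{Strong solutions of evolution variational inequalities with a fixed convex constraint: characterization, nonexistence and quasi-variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $V\subset H\subset V^*$ be an evolution triple, let $K\subset V$ be closed and convex with $0\in K$, and let $C$ be the closure of $K$ in $H$. We consider the evolution variational inequality with the constraint $u(t)\in K$, driven by a bounded, hemicontinuous, coercive and strictly monotone operator on $L^p(0,T;V)$. We prove that it has a solution with $u'\in L^{p'}(0,T;V^*)$, for every load in $L^{p'}(0,T;V^*)$ and every initial value in $C$, if and only if $C\cap V=K$ and the projections of $H$ onto the tangent cones of $C$ are locally uniformly bounded in the norm of $V^*$. The criterion does not depend on $p$, $T$ or the operator. Solvability for all loads fails, even with zero initial value, for every nontrivial constraint $(u,\nabla u)\in D$ in $W_0^{1,m}(\Omega)$, where $\Omega$ is bounded and $D$ is a fixed closed convex set. If $V\ne H$, it also fails for every bounded $K$ with interior points. On the positive side, we prove existence and compactness of strong solutions for evolution multivalued quasi-variational inequalities whose constraints satisfy the criterion uniformly, under Mosco continuity and a smallness condition. These constraint sets may have empty interior.
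\end{abstract}

\maketitle

\section{Introduction}

The theory of parabolic variational inequalities goes back to Lions--Stampacchia~\cite{LS} and Br\'ezis~\cite{Br72}. Let $(V,\|\cdot\|)$ be a real separable reflexive Banach space, continuously and densely embedded in a Hilbert space $(H,|\cdot|)$, so that $V\subset H\subset V^*$. For $1<p<\infty$, $q=p'=p/(p-1)$ and $T>0$, put
$$
X=L^p(0,T;V),\qquad X^*=L^q(0,T;V^*),\qquad W=\{u\in X\mid u'\in X^*\}.
$$
Without constraints, a coercive monotone evolution equation has a solution in $W$ for every load in $X^*$, see~\cite{Lions}. In the presence of a convex constraint, two notions of solution are used:
\begin{itemize}
\item weak solutions, for which the time derivative is moved onto the test function, and which exist for all loads in $X^*$;
\item strong solutions, which belong to $W$, so that the reaction of the constraint belongs to $X^*$.
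\end{itemize}
For weak solutions we refer to Gokieli--Kenmochi--Niezg\'odka~\cite{GKN1,GKN2} (time-dependent and solution-dependent sets) and Miranda--Rodrigues--Santos~\cite{MRS} (constraints on derivatives). Strong solutions are usually obtained by asking more of the load, see Br\'ezis~\cite{Br72,Br73} (loads that take values in $H$ or are differentiable in time), Donati~\cite{Donati} (obstacle problems under an order condition on the load) and Kashiwabara~\cite{Kash} (Navier--Stokes type inequalities with loads in $L^2(0,T;H)$).

Zeng--R\u adulescu~\cite{ZR} ask more of the constraint instead. They treat a general linear maximal monotone operator. For the time derivative on $\mathcal W=\{u\in W\mid u(0)=0\}$, their problem is the following.

\begin{problem}\label{P:QVI}
Given $f\in X^*$, find $u\in\mathscr M(u)\cap\mathcal W$ and $\xi\in\mathscr G(\gamma u)$ such that
$$
\langle u'+\mathscr Fu-f,y-u\rangle_X+\langle\xi,\gamma(y-u)\rangle_Y\ge\Psi(u,u)-\Psi(u,y)\quad\text{for all }y\in\mathscr M(u)\cap\mathcal W.
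$$
\end{problem}

\noindent Here $\mathscr F\colon X\to X^*$ is monotone and coercive, $\mathscr M(u)\subset X$ is convex, $\gamma\colon X\to Y$ is linear, $\mathscr G$ is a multivalued feedback, and $\Psi$ is convex in its second argument. Arbitrary loads are admitted in~\cite{ZR} because all the sets $\mathscr M(u)$ are assumed to contain a fixed ball of $X$. No constraint $u(t)\in K$ with $K\ne V$ has this property, since a change of $u$ on a short time interval is small in $X$. It is therefore natural to ask \emph{which constraints imposed at every instant admit strong solutions for all loads}. The question already arises for the following problem, where $K\subset V$ is closed and convex, $0\in K$, $C$ is the closure of $K$ in $H$, and $\mathscr K=\{u\in X\mid u(t)\in K\text{ for a.e. }t\}$.

\begin{problem}\label{P:VI}
Given $(a,f)\in C\times X^*$, find $u\in W\cap\mathscr K$ such that $u(0)=a$ and
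$$
\langle u'+\mathscr Fu-f,y-u\rangle_X\ge0\quad\text{for all }y\in\mathscr K.
$$
\end{problem}

\noindent It makes no difference to test only with $y\in\mathscr K\cap\mathcal W$. Indeed, for $y\in\mathscr K$ the functions
\begin{equation}\label{e:moll}
y_n(t)=n\int_0^te^{n(s-t)}y(s)\,ds
\end{equation}
belong to $\mathscr K\cap\mathcal W$ and converge to $y$ in $X$.

The closest results known to us concern linear constraints. Simon~\cite{Simon} showed that the incompressibility constraint can destroy the $H^{-1}$ regularity of the time derivative. Tantardini--Veeser~\cite{TV} proved that $H^1$-stability of the $L^2$-projection is necessary and sufficient for the quasi-optimality of parabolic Galerkin methods. Our criterion is a nonlinear and local counterpart of that stability condition. For unilateral constraints, Wachsmuth~\cite{Wachs} showed that $W$ is not stable under taking positive parts. In the opposite direction, solvability in $W$ for arbitrary $K$ and arbitrary loads in $L^2(0,T;V^*)$ is a special case of the statement of~\cite[Corollary 3.1]{Mig}. Theorem~\ref{T:local} below shows that this statement needs a further assumption.

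The first goal of this paper is a criterion valid for all $K$. For strictly monotone $\mathscr F$, we prove that Problem~\ref{P:VI} is solvable for all $(a,f)$ if and only if $C\cap V=K$ and the projections onto the tangent cones of $C$ are locally uniformly bounded in the norm of $V^*$. No a priori estimate is assumed in the necessity part: we derive one from solvability alone. The second goal is to apply this to classical constraints. Solvability for all loads fails for constant obstacles, for gradient bounds, for the Signorini condition and, if $V\neq H$, for all bounded convex bodies of $V$. Finally, we solve Problem~\ref{P:QVI} for constraint sets that satisfy the criterion uniformly and may have empty interior.

We close the introduction with notation and some known results. We write $\|\cdot\|_*$ for the norm of $V^*$ and $(\cdot,\cdot)$ for the inner product of $H$. After an equivalent renorming, which affects only constants, $V$ and $V^*$ are strictly convex and $\|h\|_*\le|h|$ for $h\in H$. The G\^ateaux derivative $J\colon V\to V^*$ of $\frac1p\|\cdot\|^p$ is then strictly monotone and demicontinuous, and
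$$
\langle Jv,v\rangle=\|v\|^p=\|Jv\|_*^q.
$$
For $v\in K$, the tangent cone $T_K(v)$ is the closure in $V$ of $\R_+(K-v)$, and the normal cone $N_K(v)\subset V^*$ is its polar. For $v\in C$, the cones $T_C(v),N_C(v)\subset H$ are defined in the same way within $H$. The indicator function of a set $S$ is denoted by $I_S$.

\begin{proposition}[\cite{Barbu,Rock}]\label{p:mono}
In a reflexive Banach space, everywhere defined monotone hemicontinuous operators and subdifferentials of proper convex lower semicontinuous functions are maximal monotone. If $A,B$ are maximal monotone and $D(A)\cap\operatorname{int}D(B)\ne\emptyset$, then $A+B$ is maximal monotone. A maximal monotone operator whose inverse maps bounded sets to bounded sets is surjective.
\end{proposition}

\begin{proposition}[{\cite[Theorems 3.6 and 3.16]{Br73}, \cite[Chapter 3]{Att}}]\label{p:flow}
Let $\varphi\colon H\to[0,\infty]$ be convex and lower semicontinuous, let $\varphi(a)<\infty$ and $f\in L^2(0,T;H)$. Then $u'+\partial\varphi(u)\ni f$, $u(0)=a$, has a unique solution $u\in W^{1,2}(0,T;H)$, and $\varphi(u)$ is bounded. If convex lower semicontinuous functions $\varphi_\lambda\ge0$ increase pointwise to $\varphi$ as $\lambda\downarrow0$, the corresponding solutions converge to $u$ in $C([0,T];H)$.
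\end{proposition}

\begin{theorem}[Kakutani--Fan--Glicksberg, see \cite{Fan}]\label{t:fan}
Let $\mathscr D$ be a nonempty, bounded, closed and convex subset of a separable reflexive Banach space. A map $\mathcal Q\colon\mathscr D\to2^{\mathscr D}$ with nonempty convex values and sequentially weakly closed graph has a fixed point.
\end{theorem}

Section~\ref{S2} contains the criterion and its proof, and Section~\ref{S3} the nonexistence results. In Section~\ref{S4} we return to Problem~\ref{P:QVI}. Section~\ref{S5} summarizes the results and their limits.

\section{Necessary and sufficient conditions for strong solvability}\label{S2}

We impose the following conditions on the data of Problem~\ref{P:VI}.
\begin{enumerate}
\item[H($K$):] $K$ is a closed and convex subset of $V$ with $0\in K$.
\item[H($\mathscr F$):] $\mathscr F\colon X\to X^*$ is bounded, monotone and hemicontinuous, and there are $c_{\mathscr F}>0$, $d_{\mathscr F}\ge0$ with $\langle\mathscr Fu,u\rangle_X\ge c_{\mathscr F}\|u\|_X^p-d_{\mathscr F}$ for all $u\in X$.
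\end{enumerate}

\begin{definition}
The set $C$ is \emph{$\kappa$-stable} at $v\in C$ if the metric projection $P_v$ of $H$ onto $T_C(v)$ satisfies $\|P_vg\|_*\le\kappa\|g\|_*$ for all $g\in H$. A point $a\in C$ is \emph{regular} if there are $\kappa,r>0$ such that $C$ is $\kappa$-stable at every $v\in C$ with $|v-a|<r$.

The set $K$ is \emph{admissible} if $C\cap V=K$ and every point of $C$ is regular. It is \emph{$\kappa$-admissible} if $C\cap V=K$ and $C$ is $\kappa$-stable at every point.
\end{definition}

By Moreau's decomposition along two polar cones, $C$ is $\kappa$-stable at $v$ if and only if
\begin{equation}\label{e:angle}
\|w\|_*\le\kappa\|w+\nu\|_*
\end{equation}
for all $w\in T_C(v)$ and $\nu\in N_C(v)$ with $(\nu,w)=0$. Thus a velocity and a reaction orthogonal to it must not nearly cancel in $V^*$.

\begin{remark}\label{r:ex}
Here are some examples.
\begin{enumerate}
\item[(i)] Let $K$ be a subspace and $P$ the orthogonal projection of $H$ onto $C$. By duality and the closed graph theorem, $P$ is bounded for $\|\cdot\|_*$ if and only if $P(V)\subset V$, and then $P(V)=C\cap V$. Hence $K$ is admissible if and only if $P(V)\subset K$.
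\item[(ii)] Let $h_1,\dots,h_n\in V$, let $D\subset\R^n$ be closed and convex with $0\in D$, and let $K=\{v\in V\mid((v,h_i))_{i\le n}\in D\}$. Then $C$ is given by the same formula in $H$, and its normals lie in the span of the $h_i$, where all norms are equivalent. Since $|\nu|^2=(w+\nu,\nu)\le\|w+\nu\|_*\|\nu\|$, the set $K$ is $\kappa$-admissible with $\kappa$ independent of $D$.
\item[(iii)] Let $(e_j)$ be an orthonormal basis of $H$ that is also an unconditional basis of $V$, such as the Dirichlet eigenfunctions for $V=H_0^1(\Omega)$ with $\Omega$ bounded. For closed intervals $I_j\ni0$, let $K=\{v\in V\mid(v,e_j)\in I_j\text{ for all }j\}$. Again $C$ is given by the same formula. For $w,\nu$ as in \eqref{e:angle}, the products $(w,e_j)(\nu,e_j)$ are nonpositive and sum to zero, so they all vanish. Hence $w$ is a coordinate projection of $w+\nu$, and $K$ is $\kappa$-admissible with $\kappa$ independent of the intervals.
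\item[(iv)] Let $\Omega$ be a bounded Lipschitz domain. The Signorini cone $K=\{v\mid v\ge0\text{ on }\partial\Omega\}$ in $V=H^1(\Omega)$ is dense in $H=L^2(\Omega)$, so $C\cap V\ne K$.
\end{enumerate}
\end{remark}

Our main result is the following.

\begin{theorem}\label{T:main}
Assume {\rm H($K$)} and {\rm H($\mathscr F$)}, and let $\mathscr F$ be strictly monotone.
\begin{enumerate}
\item[(i)] Problem~\ref{P:VI} is solvable for all $(a,f)\in C\times X^*$ if and only if $K$ is admissible.
\item[(ii)] Suppose that Problem~\ref{P:VI} is solvable for $a=0$ and all $f\in X^*$. Then $C\cap V=K$ and every point of $K$ is regular. Moreover, for each $v\in K$ there is $\kappa$ such that \eqref{e:angle} holds for all $w\in T_K(v)$ and $\nu\in N_K(v)$ with $\langle\nu,w\rangle=0$. If $K$ is a cone or is compact in $H$, then $K$ is $\kappa$-admissible for some $\kappa$.
\item[(iii)] Problem~\ref{P:VI} is solvable for $a=0$ and all $f\in X^*$, with an estimate
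\begin{equation}\label{e:est}
\|u'\|_{X^*}\le c\,\bigl(1+\|f-\mathscr Fu\|_{X^*}\bigr)
\end{equation}
in which $c$ is independent of $f$, if and only if $K$ is $\kappa$-admissible for some $\kappa$.
\end{enumerate}
The sufficiency parts of {\rm(i)} and {\rm(iii)} do not require strict monotonicity.
\end{theorem}

Hypothesis H($K$) is in force for the rest of this section. A \emph{path} is a function $u\in L^p(0,\tau;V)$, for some $\tau>0$, with $u'\in L^q(0,\tau;V^*)$ and $u(t)\in K$ for a.e. $t$. It is continuous from $[0,\tau]$ to $H$ and takes its values in $C$. Its \emph{action} is
$$
\mathcal A(u)=\int_0^\tau\bigl(1+\|u\|^p+\|u'\|_*^q\bigr)\,dt.
$$
Paths can be reversed, and two paths with matching end points can be concatenated. A \emph{reaction} along $u$ is a function $\eta\in L^q(0,\tau;V^*)$ with $\eta(t)\in N_K(u(t))$ a.e. In particular, zero is always a reaction. To \emph{run $(u,\eta)$ at speed $\lambda$} means to replace it by $(u(\lambda t),\lambda\eta(\lambda t))$. This divides the duration and $\int\|u\|^p$ by $\lambda$, and it multiplies $\int\|u'\|_*^q$ and $\int\|u'+\eta\|_*^q$ by $\lambda^{q-1}$.

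If $\eta_i$ is a reaction along $u_i$ and $z_i=u_i'+\eta_i$ for $i=1,2$, then the monotonicity of $N_K$ gives
\begin{equation}\label{e:basic}
\tfrac12|u_1(t)-u_2(t)|^2\le\tfrac12|u_1(0)-u_2(0)|^2+\int_0^t\langle z_1-z_2,u_1-u_2\rangle\,ds.
\end{equation}
For $a\in C$, define $\mathscr B_a\colon X\to2^{X^*}$ on the paths $u$ of duration $T$ with $u(0)=a$ by
$$
\mathscr B_au=\{u'+\eta\mid\eta\text{ is a reaction along }u\}.
$$
This operator is monotone by \eqref{e:basic}. Since $V$ is separable, the reactions along $u$ form the normal cone of $\mathscr K$ at $u$. Thus Problem~\ref{P:VI} is the inclusion $\mathscr B_au+\mathscr Fu\ni f$. We shall use the following auxiliary problem.

\begin{problem}\label{P:aux}
Given $a\in C$, $\eps,\tau>0$ and $f\in L^q(0,\tau;V^*)$, find a path $u$ on $[0,\tau]$ and a reaction $\eta$ along it such that
$$
u'+\eps Ju+\eta=f,\qquad u(0)=a.
$$
\end{problem}

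By \eqref{e:basic}, the solution is unique on every interval $[0,t]$ on which it exists. Let $\Sigma$ be the set of those $a\in C$ for which Problem~\ref{P:aux} is solvable for all $\eps,\tau,f$.

\begin{lemma}\label{l:max}
Let $a\in C$.
\begin{enumerate}
\item[(i)] If $\mathscr B_a+\mathscr F$ is surjective for one strictly monotone $\mathscr F\colon X\to X^*$, then $\mathscr B_a$ is maximal monotone. In particular, this is so if $a\in\Sigma$.
\item[(ii)] If $\mathscr B_a$ is maximal monotone, then $\mathscr B_a+\mathscr F$ is surjective for every $\mathscr F$ satisfying {\rm H($\mathscr F$)}, and $a\in\Sigma$.
\item[(iii)] If $0\in\Sigma$, then every value of every path lies in $\Sigma$. In particular, $K\subset\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(u,z)$ be monotonically related to the graph of $\mathscr B_a$. Choose $u_1$ and $z_1\in\mathscr B_au_1$ with $z_1+\mathscr Fu_1=z+\mathscr Fu$. Then
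$$
0\le\langle z-z_1,u-u_1\rangle_X=-\langle\mathscr Fu-\mathscr Fu_1,u-u_1\rangle_X,
$$
so $(u,z)=(u_1,z_1)$.

(ii) The sum is maximal monotone by Proposition~\ref{p:mono}. Taking $u_2=z_2=0$ in \eqref{e:basic} gives $\langle z,u\rangle_X\ge-\frac12|a|^2$ for $z\in\mathscr B_au$. Hence the inverse of the sum is bounded, and the sum is surjective. The choice $\mathscr F=\eps J$ solves Problem~\ref{P:aux} for $\tau=T$ and all $\eps$. A linear change of time gives all other $\tau$.

(iii) Let $b=u(t_0)$ for a path $u$, and choose $t_1\ne t_0$ with $u(t_1)\in K$. Follow the segment from $0$ to $u(t_1)$, and then follow $u$ from time $t_1$ to time $t_0$. This is a path $v$ from $0$ to $b$. Given $\eps$ and $f$, solve Problem~\ref{P:aux} from $0$ with the load $v'+\eps Jv$ followed by $f$. By uniqueness the solution begins with $v$, so its remaining part solves the problem with data $(b,f)$.
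\end{proof}

The next lemma turns solvability into an estimate.

\begin{lemma}\label{l:hump}
For each $a\in\Sigma$ there are $\delta,\kappa>0$ such that
\begin{equation}\label{e:path}
\|u'(t)\|_*\le\kappa\|u'(t)+\eta(t)\|_*
\end{equation}
for a.e. $t$, whenever $u$ is a path with $u(0)=a$ and $\mathcal A(u)\le\delta$, and $\eta$ is a reaction along $u$.
\end{lemma}

\begin{proof}
Suppose not. For each $n\ge1$ there are a path $u_n$ starting at $a$ with $\mathcal A(u_n)\le2^{-n}$ and a reaction $\eta_n$ for which \eqref{e:path} with $\kappa=2^n$ fails on a set of positive measure. By Lebesgue's differentiation theorem, there is an interval $E_n$ such that
$$
\alpha_n:=\int_{E_n}\|u_n'\|_*^q\,dt>2^n\int_{E_n}\|u_n'+\eta_n\|_*^q\,dt.
$$
As $0<\alpha_n<1$, we can choose $\lambda_n>1$ with $\lambda_n^{q-1}\alpha_n=1$. Follow $u_n$ with zero reaction, except that on $E_n$ the pair $(u_n,\eta_n)$ is run at speed $\lambda_n$. Then return to $a$ along the reversal of $u_n$, with zero reaction. We obtain a path $v_n$ from $a$ to $a$ and a reaction $\zeta_n$ with
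$$
\int\bigl(1+\|v_n\|^p+\|v_n'+\zeta_n\|_*^q\bigr)\,dt\le3\cdot2^{-n},\qquad\int\|v_n'\|_*^q\,dt\ge1.
$$
Concatenating all these pairs gives functions $v,\zeta$ on a bounded interval $[0,\tau)$. The load $f=v'+Jv+\zeta$ belongs to $L^q(0,\tau;V^*)$, whereas $v'$ does not. Since $a\in\Sigma$, Problem~\ref{P:aux} with this load and $\eps=1$ has a solution on $[0,\tau]$. By uniqueness it equals $v$ on $[0,t]$ for every $t<\tau$. Thus $v'\in L^q(0,\tau;V^*)$, a contradiction.
\end{proof}

For $b\in\Sigma$, let $u_b$ be the solution of Problem~\ref{P:aux} with initial value $b$, $\eps=\tau=1$ and $f=0$. From \eqref{e:basic} we obtain, for $a,b\in\Sigma$,
\begin{equation}\label{e:free}
|u_a(t)-u_b(t)|\le|a-b|,\qquad\int_0^t\|u_b\|^p\,ds\le\tfrac12\bigl(|b|^2-|u_b(t)|^2\bigr).
\end{equation}
We use these solutions to show that points close to $a$ in $H$ can be reached from $a$ with small action.

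\begin{lemma}\label{l:nbhd}
Let $0\in\Sigma$ and $a\in\Sigma$. There are $r,\kappa>0$ such that
\begin{equation}\label{e:P}
\text{every path $u$ and reaction $\eta$ satisfy \eqref{e:path} for a.e. $t$ with $|u(t)-a|<r$.}
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta,\kappa$ from Lemma~\ref{l:hump}, and fix $\theta>0$ with $(9+2\kappa^q)\theta\le\delta/2$. Choose $\tau\in(0,1)$ such that
$$
\mathcal A(u_a|_{[0,\tau]})\le\theta,\qquad|a|^2-|u_a(\tau)|^2<2\theta.
$$
In particular $\tau\le\theta$. By \eqref{e:free}, there is $r>0$ with $\tau^{1-q}r^q\le\theta$ such that $\int_0^\tau\|u_b\|^p\,dt\le\theta$ for all $b\in\Sigma$ with $|b-a|<r$. We claim that every such $b$ is the end point of a path from $a$ of action at most $\delta/2$.

Choose $s\in(0,\tau)$ with $u_a(s),u_b(s)\in K$ and $\tau(\|u_a(s)\|^p+\|u_b(s)\|^p)\le2\theta$. The segment from $u_a(s)$ to $u_b(s)$, traversed in time $\tau$, has action at most $\tau+2\theta+\tau^{1-q}r^q\le4\theta$. For $t\in[0,s]$, put $I(t)=\int_t^s\|u_b'\|_*^q$. Consider the path that follows $u_a$ up to time $s$, then this segment, then $u_b$ backwards from $s$ to $t$, and finally $u_b$ forwards from $t$ to $s$. Its action is at most $9\theta+2I(t)$. Give it the reaction of $u_b$ on the last piece and zero reaction elsewhere. If $9\theta+2I(t)\le\delta$, then Lemma~\ref{l:hump} yields
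$$
I(t)\le\kappa^q\int_t^s\|Ju_b\|_*^q\le\kappa^q\theta,\qquad\text{and hence}\qquad9\theta+2I(t)\le\delta/2.
$$
Since $I$ is continuous and $I(s)=0$, the last inequality holds on all of $[0,s]$. For $t=0$ the path passes through $b$, which proves the claim.

Now let $u$ be any path, with a reaction $\eta$. Choose $h>0$ such that $u$ has action at most $\delta/2$ on every interval of length at most $h$. If $|u(t_0)-a|<r$, then $u(t_0)\in\Sigma$ by Lemma~\ref{l:max}(iii). We may therefore join $a$ to $u(t_0)$ as in the claim and continue along $u$. Lemma~\ref{l:hump} gives \eqref{e:path} for a.e. $t\in(t_0,t_0+h)$ in the domain of $u$. Letting $t_0$ range over the rationals with $|u(t_0)-a|<r$ proves \eqref{e:P}.
\end{proof}

Next we pass from paths to the geometry of $K$ and $C$.

\begin{lemma}\label{l:geom}
Let $0\in\Sigma$, and let \eqref{e:P} hold for some $a\in C$, $\kappa>0$ and $r\in(0,\infty]$. Suppose that $|v-a|<r$, $\langle\nu,w\rangle=0$, and either
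$$
v\in K,\ w\in T_K(v),\ \nu\in N_K(v),\qquad\text{or}\qquad v\in C,\ w\in T_C(v),\ \nu\in N_C(v).
$$
Then \eqref{e:angle} holds.
\end{lemma}

\begin{proof}
We first prove an approximate version. Let $v_0,v_1\in K$, $\mu\in V^*$ and $\sigma\ge0$ satisfy
\begin{equation}\label{e:two0}
\sup_{k\in K}\langle\mu,k-v_i\rangle\le\sigma,\qquad|v_i-a|+\sqrt{2\sigma}<r\qquad(i=0,1).
\end{equation}
We claim that
\begin{equation}\label{e:two}
\|v_1-v_0\|_*\le\kappa\|v_1-v_0+\mu\|_*+\sqrt{2\sigma}.
\end{equation}
Put $y(t)=v_0+t(v_1-v_0)$ on $[0,1]$. As $v_0\in\Sigma$, Problem~\ref{P:aux} has a solution $u$ with initial value $v_0$ and load $y'+\eps Jy+\mu$. By \eqref{e:basic},
$$
\tfrac12|u(t)-y(t)|^2+\eps\int_0^t\langle Ju-Jy,u-y\rangle\,ds\le\int_0^t\langle\mu,u-y\rangle\,ds\le\sigma.
$$
Hence $|u(t)-y(t)|\le\sqrt{2\sigma}$, and so $|u(t)-a|<r$ on $[0,1]$. Property \eqref{e:P} now gives
$$
\|v_1-v_0\|_*\le\|u(1)-v_0\|_*+\sqrt{2\sigma}\le\kappa\|v_1-v_0+\mu\|_*+\kappa\int_0^1\eps\|Jy-Ju\|_*\,dt+\sqrt{2\sigma}.
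$$
By Young's inequality, $\langle Ju-Jy,u-y\rangle\ge\frac12\|u\|^p-c_p\|y\|^p$. Thus $\eps\int_0^1\|u\|^p$ stays bounded as $\eps\downarrow0$, and $\int_0^1\|\eps Ju\|_*^q=\eps^q\int_0^1\|u\|^p\to0$. This proves \eqref{e:two}. If $\mu\in H$, then \eqref{e:two0} implies \eqref{e:two} also for $v_0,v_1\in C$: approximate them in $H$ by points of $K$ and increase $\sigma$ by an amount tending to zero.

Now let $v,w,\nu$ be as in the statement. Choose $w_n\in\R_+(K-v)$ converging to $w$ in $V$ in the first case, and $w_n\in\R_+(C-v)$ converging to $w$ in $H$ in the second. For fixed $n$ and small $s>0$, condition \eqref{e:two0} holds with
$$
v_0=v,\qquad v_1=v+sw_n,\qquad\mu=s\nu,\qquad\sigma=s^2|\langle\nu,w_n\rangle|.
$$
Dividing \eqref{e:two} by $s$, we get $\|w_n\|_*\le\kappa\|w_n+\nu\|_*+(2|\langle\nu,w_n\rangle|)^{1/2}$. Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{l:closed}
If $0\in\Sigma$, then $C\cap V=K$.
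\end{lemma}

\begin{proof}
Suppose that $b_0\in(C\cap V)\setminus K$. The segment $[0,b_0]\subset C\cap V$ meets $K$ in a segment $[0,a]$ with $a\ne b_0$. Take $r,\kappa$ from Lemma~\ref{l:nbhd} for this point $a\in K$, and choose $b\in[0,b_0]\setminus K$ with $|b-a|<r/2$. Let $b_n\in K$ converge to $b$ in $H$. Put $u_n=u_{b_n}$ and $t_n=|b_n-b|^2>0$.

For large $n$, \eqref{e:free} shows that $|u_n(t)-a|\le|b_n-a|+|u_a(t)-a|<r$ on $[0,t_n]$. Hence $\|u_n'\|_*\le\kappa\|u_n\|^{p-1}$ a.e. on this interval. Also $\langle u_n',u_n\rangle\le-\|u_n\|^p$, because $0\in K$. With $M=\kappa\|b\|$, we obtain
$$
\frac12\frac d{dt}|u_n-b|^2\le-\|u_n\|^p+M\|u_n\|^{p-1}\le\frac1p\bigl(M^p-\|u_n\|^p\bigr).
$$
Therefore, for $t\le t_n$,
$$
\frac12|u_n(t)-b|^2+\frac1p\int_0^t\|u_n\|^p\,ds\le\Bigl(\frac12+\frac{M^p}p\Bigr)t_n.
$$
So there are $s_n\in(0,t_n)$ such that the points $u_n(s_n)$ lie in $K$, are bounded in $V$, and converge to $b$ in $H$. They converge weakly in $V$, whence $b\in K$. This is a contradiction.
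\end{proof}

It remains to establish sufficiency.

\begin{lemma}\label{l:suff}
If $K$ is admissible, then $\Sigma=C$. If $K$ is $\kappa$-admissible, then moreover
\begin{equation}\label{e:2k}
\|u'\|_{X^*}\le2\kappa\|z\|_{X^*}\quad\text{whenever }z\in\mathscr B_0u.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to solve Problem~\ref{P:aux} for $\tau=T$. Let $\phi=\frac\eps p\|\cdot\|^p$ on $V$ and $\phi=+\infty$ on $H\setminus V$. This function is convex and lower semicontinuous on $H$, and $\phi+I_C=\phi+I_K$ because $C\cap V=K$. Since all points of $C$ are regular, each $H$-compact subset of $C$ has an open neighborhood in $C$ on which $C$ is $\kappa$-stable with a single constant $\kappa$.

\emph{Regular data.} Let $a\in K$ and $f\in C([0,T];H)$. Let $u$ solve $u'+\partial(\phi+I_C)(u)\ni f$, $u(0)=a$, as in Proposition~\ref{p:flow}. Then $u\in\mathscr K$, and the sum rule for subdifferentials in $V$ gives $f-u'-\eps Ju\in N_K(u)$ a.e. We claim that
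\begin{equation}\label{e:apriori}
\|u'\|_{X^*}\le\kappa\bigl(2\|f\|_{X^*}+\eps^{1/p}|a|^{2/q}\bigr)
\end{equation}
whenever $C$ is $\kappa$-stable on a neighborhood of $u([0,T])$. In particular, $u$ solves Problem~\ref{P:aux}.

Let $\phi_\lambda$ be the Moreau envelope of $\phi$ in $H$, and let $u_\lambda\in W^{1,2}(0,T;H)$ solve
$$
u_\lambda'+\phi_\lambda'(u_\lambda)+\eta_\lambda=f,\qquad\eta_\lambda\in N_C(u_\lambda),\qquad u_\lambda(0)=a.
$$
Since $\phi_\lambda+I_C$ increases to $\phi+I_C$, we have $u_\lambda\to u$ in $C([0,T];H)$. The proximal point $v_\lambda=u_\lambda-\lambda\phi_\lambda'(u_\lambda)$ lies in $V$ and satisfies $\phi_\lambda'(u_\lambda)=\eps Jv_\lambda$. Multiplying the equation by $u_\lambda=v_\lambda+\lambda\phi_\lambda'(u_\lambda)$, we find
$$
\eps\|v_\lambda\|_X^p\le\frac12|a|^2+\|f\|_{X^*}\|v_\lambda\|_X+\frac\lambda4\int_0^T|f|^2\,dt.
$$
Thus $\rho=\limsup_{\lambda\downarrow0}\|v_\lambda\|_X$ is finite and $\eps\rho^p\le|a|^2+\|f\|_{X^*}\rho$. Considering separately the cases $\eps\rho^p\le|a|^2$ and $\eps\rho^p>|a|^2$, we get
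$$
\eps\rho^{p-1}\le\|f\|_{X^*}+\eps^{1/p}|a|^{2/q}.
$$
At a point $t\in(0,T)$ of differentiability, both $u_\lambda'(t)$ and $-u_\lambda'(t)$ belong to $T_C(u_\lambda(t))$. Hence $(\eta_\lambda,u_\lambda')=0$ a.e. For small $\lambda$ we may apply \eqref{e:angle}, which gives
$$
\|u_\lambda'\|_{X^*}\le\kappa\|f-\eps Jv_\lambda\|_{X^*}\le\kappa\bigl(\|f\|_{X^*}+\eps\|v_\lambda\|_X^{p-1}\bigr).
$$
Weak lower semicontinuity of the norm yields \eqref{e:apriori}.

\emph{General data.} Given $(a,f)\in C\times X^*$, choose regular data $(a_n,f_n)$ converging to it in $H\times X^*$. By \eqref{e:basic}, the solutions $u_n$ are bounded in $X$ and form a Cauchy sequence in $C([0,T];H)$. Let $u$ be the limit, and let $C$ be $\kappa$-stable on an open neighborhood of $u([0,T])$. Then \eqref{e:apriori} holds for $(u_n,a_n,f_n)$ with this same $\kappa$ when $n$ is large. Hence $u_n\wto u$ in $W$, and $u$ is a path from $a$ that satisfies \eqref{e:apriori}. For $y\in\mathscr K$, the monotonicity of $J$ gives
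$$
\langle u_n'+\eps Jy-f_n,y-u_n\rangle_X\ge0.
$$
We can pass to the limit, because $\langle u_n',u_n\rangle_X=\frac12|u_n(T)|^2-\frac12|a_n|^2\to\langle u',u\rangle_X$. Replacing $y$ by $u+s(y-u)$, dividing by $s$ and letting $s\downarrow0$ (Minty's argument), we see that $u$ solves Problem~\ref{P:aux}. Thus $\Sigma=C$.

Finally, if $z\in\mathscr B_0u$, then $u$ is the solution for $a=0$ and $f=z+\eps Ju$. If $K$ is $\kappa$-admissible, then \eqref{e:apriori} gives \eqref{e:2k} as $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
We proceed in three steps.

\smallskip\noindent
{\bf Step 1.} \emph{Sufficiency in {\rm(i)} and {\rm(iii)}.}
If $K$ is admissible, Lemmas~\ref{l:suff} and~\ref{l:max} show that $\mathscr B_a+\mathscr F$ is surjective for every $a\in C$ and every $\mathscr F$ satisfying H($\mathscr F$). If $K$ is $\kappa$-admissible, then \eqref{e:est} follows from \eqref{e:2k}.

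\smallskip\noindent
{\bf Step 2.} \emph{Necessity in {\rm(i)}, and assertion {\rm(ii)}.}
By Lemma~\ref{l:max}, we have $\Sigma=C$ in case (i) and $K\subset\Sigma$ in case (ii). Lemma~\ref{l:closed} gives $C\cap V=K$. Lemmas~\ref{l:nbhd} and~\ref{l:geom} show that every point of $\Sigma$ is regular, and they give the assertion about $T_K(v)$ and $N_K(v)$. If $K$ is a cone, then $T_C(sv)=T_C(v)$ for $s>0$, so the constant valid near $0$ is valid everywhere. If $K$ is compact in $H$, then $C=K$, and a finite covering gives a uniform constant.

\smallskip\noindent
{\bf Step 3.} \emph{Necessity in {\rm(iii)}.}
Again $0\in\Sigma$ and $C\cap V=K$. Solutions are unique by strict monotonicity, so \eqref{e:est} says that $\|v'\|_{X^*}\le c(1+\|z\|_{X^*})$ whenever $z\in\mathscr B_0v$. Let $u$ be any path with a reaction $\eta$, and let $E=[t_0,t_1]$ lie in its domain. Fix a path from $0$ to $u(t_0)$, as in Lemma~\ref{l:max}(iii). For large $\lambda$, traverse it in time $T-(t_1-t_0)/\lambda$ with zero reaction, and then run $(u,\eta)|_E$ at speed $\lambda$. The estimate yields
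$$
\lambda^{1/p}\|u'\|_{L^q(E;V^*)}\le c\,\lambda^{1/p}\|u'+\eta\|_{L^q(E;V^*)}+O(1)\qquad\text{as }\lambda\to\infty.
$$
Divide by $\lambda^{1/p}$ and let $\lambda\to\infty$. Since $E$ is arbitrary, \eqref{e:P} holds with $\kappa=c$ and $r=\infty$. By Lemma~\ref{l:geom}, $K$ is $c$-admissible.
\end{proof}

\section{Nonexistence results}\label{S3}

Throughout this section, $\mathscr F$ is strictly monotone and satisfies H($\mathscr F$), and the initial value is $a=0$. By Theorem~\ref{T:main}(ii), Problem~\ref{P:VI} has no solution for some load as soon as we can find
\begin{equation}\label{e:bad}
v\in K,\quad\nu\in N_K(v)\setminus\{0\},\quad w_n\in T_K(v)\quad\text{with}\quad\langle\nu,w_n\rangle=0,\quad w_n\to-\nu\text{ in }V^*.
\end{equation}
We first classify the autonomous pointwise constraints of first order.

\begin{theorem}\label{T:local}
Let $\Omega\subset\R^N$ be bounded and open, let $1<m<\infty$ with $m\ge2N/(N+2)$, and let $V=W_0^{1,m}(\Omega)$, $H=L^2(\Omega)$. Let $D\subset\R\times\R^N$ be closed and convex with $(0,0)\in D$, and put
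$$
K=\{v\in V\mid(v(x),\nabla v(x))\in D\text{ for a.e. }x\in\Omega\}.
$$
Then Problem~\ref{P:VI} with $a=0$ is solvable for all $f\in X^*$ if and only if $K=\{0\}$ or $K=V$.
\end{theorem}

\begin{proof}
The sets $\{0\}$ and $V$ are admissible. We assume $\{0\}\ne K\ne V$ and verify \eqref{e:bad}.

\smallskip\noindent
{\bf Step 1.} \emph{A smooth element of $K$.}
Extend the elements of $V$ by zero. The class of $y\in W^{1,m}(\R^N)$ with $(y,\nabla y)\in D$ a.e. contains $0$ and is stable under translations, maxima, minima and mollification. After replacing $D$ by $-D$ if necessary, we thus find $y\in K$ with $y\ge0$ and $y\ne0$.

Let $S$ be the set of density points of $\{y>0\}$, and let $d$ be its diameter. Given $\eps>0$, choose $h\in S-S$ with $|h|^2>d^2-\eps^2$. The set $S\cap(S+h)$ has a density point, so its measure is positive. Any two of its points $x,\tilde x$ satisfy $|x-\tilde x\pm h|\le d$, and the parallelogram law gives $|x-\tilde x|\le\eps$. Hence $\min\{y,y(\cdot-h)\}$ is nonzero and has support of diameter at most $\eps$. Translating and mollifying, we obtain $b\in K\cap C_c^\infty(\Omega)$ with $b\ge0$ and $M=\max b>0$. Place the origin at a maximum point of $b$. In particular, $(M,0)\in D$.

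We claim that $(s,0)\in\operatorname{int}D$ for $0<s<M$. Otherwise $D$ has a nonzero outer normal $(\omega_0,\omega)$ at such a point. As $(0,0),(M,0)\in D$, we have $\omega_0=0$. Then $\omega\cdot\nabla b\le0$ everywhere, which is impossible for a nonzero function with compact support.

\smallskip\noindent
{\bf Step 2.} \emph{Surface functionals.}
Write $x=(x_1,x')$, and fix $\rho\in C_c^\infty(0,1)$ with integral one. For $c\in\R$ and $\psi\in C_c^\infty(\R^{N-1})$ with $\{c\}\times\operatorname{supp}\psi\subset\Omega$, put
$$
\langle S_c\psi,y\rangle=\int\psi(x')\,y(c,x')\,dx',\qquad(S_{c,n}^\pm\psi)(x)=n\rho\bigl(\pm n(x_1-c)\bigr)\psi(x').
$$
When $N=1$, $\psi$ is a constant and there is no integration. We have $S_c\psi\in V^*$. Since
$$
|y(x_1,x')-y(c,x')|\le|x_1-c|^{1-1/m}\|\partial_1y(\cdot,x')\|_{L^m(\R)},
$$
the functions $S^\pm_{c,n}\psi$ converge to $S_c\psi$ in $V^*$. Below, $\psi\ge0$ is nonzero and supported sufficiently close to the origin, and $n$ is large.

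\smallskip\noindent
{\bf Step 3.} \emph{The case $\{M/2\}\times\R^N\subset D$.}
Here $D=I\times\R^N$ for a closed interval $I\supset[0,M]$, and $I\ne\R$. Let $c$ be a finite end point of $I$, and let $\sigma=\pm1$ be the outer normal of $I$ there. Take $\chi\in C_c^\infty(\Omega\cap\{x_1^2<M\})$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$
v=(c-\sigma x_1^2)\chi,\qquad\nu=\sigma S_0\psi,\qquad w_n=-\sigma S^+_{0,n}\psi.
$$
Then $v\in K$ and $\nu\in N_K(v)$. On the compact support of $w_n$, the values of $v$ lie in the interior of $I$, so $w_n\in T_K(v)$. The supports of $w_n$ and $\nu$ are disjoint, and \eqref{e:bad} follows.

\smallskip\noindent
{\bf Step 4.} \emph{The remaining case.}
After a rotation, $\mu(s)=\sup\{t\mid(s,te_1)\in D\}$ is finite at $s=M/2$. Thus $(0,e_1)$ is not a recession direction of $D$. On $(0,M)$ the function $\mu$ is therefore finite, positive and concave, and so it is locally Lipschitz. For small $\ell>0$, solve $\alpha'=\mu(\alpha)$, $\alpha(0)=M/2$, on $[0,\ell]$, with $\alpha(\ell)<3M/4$. Extend $\alpha$ continuously by constants to $\R$. The function
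$$
v(x)=\min\{b(x),\alpha(x_1)\}
$$
belongs to $K$. It equals $\alpha(x_1)$ on a ball $B\subset\{b>3M/4\}$ about $0$ that does not depend on $\ell$.

For $0<s<\ell$, choose measurably a unit outer normal $\mathbf n(s)=(\mathbf n_0,\mathbf n_1,\dots,\mathbf n_N)$ of $D$ at the boundary point $(\alpha(s),\alpha'(s)e_1)$. By Step 1, $D$ contains a ball of a fixed radius $r_0$ about $(\alpha(s),0)$, and hence $\mathbf n_1(s)\alpha'(s)\ge r_0$. Dividing by $\mathbf n_1$, we obtain outer normals $(\beta(s),1,\theta(s))$ with $\beta$ and $\theta$ bounded independently of $\ell$. Put $g(s)=\exp\int_0^s\beta$ and $\Theta(s)=\int_0^s\theta$, and define
$$
\langle\nu,y\rangle=\int\psi(x')\int_0^\ell g(s)\bigl[\beta(s)y+\partial_1y+\theta(s)\cdot\nabla_{x'}y\bigr]\bigl(s,x'+\Theta(s)\bigr)\,ds\,dx'.
$$
If $\ell$ and the support of $\psi$ are small, only points in a compact subset of $B$ occur here. The choice of the normals then gives $\langle\nu,y-v\rangle\le0$ for $y\in K$, that is, $\nu\in N_K(v)$.

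For smooth $y$, the inner integrand is the derivative of $s\mapsto g(s)y(s,x'+\Theta(s))$. By density,
$$
\nu=S_\ell\psi_1-S_0\psi\ne0,\qquad\text{where }\psi_1=g(\ell)\,\psi(\cdot-\Theta(\ell)).
$$
The functions $w_n=S^-_{0,n}\psi-S^+_{\ell,n}\psi_1$ converge to $-\nu$ in $V^*$. They are supported in $B\setminus\{0\le x_1\le\ell\}$, where $(v,\nabla v)$ takes two values, both interior to $D$. Hence $w_n\in T_K(v)$ and $\langle\nu,w_n\rangle=0$, which proves \eqref{e:bad}.
\end{proof}

One might hope to replace the interior points in $X$ required in~\cite{ZR} by interior points in $V$. For bounded sets and $V\ne H$, this never works. The geometric part of the following proof is in the spirit of Lindenstrauss--Phelps~\cite{LP} and Fonf~\cite{Fonf}, who showed that convex bodies in infinite-dimensional reflexive spaces have many extreme and exposed points.

\begin{theorem}\label{T:body}
Let $V\ne H$, and let $K$ satisfy {\rm H($K$)}, be bounded in $V$ and have nonempty interior in $V$. Then there is $f\in X^*$ for which Problem~\ref{P:VI} with $a=0$ has no solution.
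\end{theorem}

\begin{proof}
Property \eqref{e:bad} is invariant under translations of $K$, so we may assume that $K$ contains the ball of radius $2d$ about $0$. Interiors and boundaries are taken in $V$. Let $(v_j)$ be dense in the unit ball of $V$, and define $\Lambda\colon\ell^2\to V$ by $\Lambda s=d\sum_j2^{-j}s_jv_j$. This operator is compact, has dense range, and has norm at most $d$. The image $E$ of the closed unit ball is compact, and
$$
K_1=\{y\in V\mid y+E\subset K\}
$$
is bounded, closed and convex with $0\in\operatorname{int}K_1$.

We claim that $N_{K_1}(y)\cap H=\{0\}$ for some $y\in\partial K_1$. Being weakly compact in $V$, the set $K_1$ is complete in the metric of $H$. In this metric, both $\operatorname{int}K_1$ and $\partial K_1$ are dense in $K_1$. For the boundary, note that $V\ne H$ provides vectors $e$ with $|e|$ arbitrarily small and $\|e\|>\operatorname{diam}K_1$, and that every segment $[y,y+e]$ with $y\in K_1$ meets $\partial K_1$. The sets $(1-\frac1n)K_1$ and
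$$
Y_n=\Bigl\{y\in K_1\Bigm|(h,y)=1=\max_{k\in K_1}(h,k)\text{ for some }h\in H\text{ with }|h|\le n\Bigr\}
$$
are closed in $H$, the latter by weak compactness of balls in $H$. The former miss $\partial K_1$ and the latter miss $\operatorname{int}K_1$, so all are nowhere dense. By Baire's theorem, some $y\in K_1$ belongs to none of them, and this proves the claim.

Since $E$ is compact and $y\in\partial K_1$, some point $v=y+\Lambda s$ with $\|s\|_{\ell^2}\le1$ lies on $\partial K$. By the Hahn--Banach theorem, $N_K(v)\ne\{0\}$. Every $\nu\in N_K(v)\setminus\{0\}$ attains its maximum over $E$ at $\Lambda s$. As $\Lambda^*$ is injective, $\Lambda^*\nu$ is a positive multiple of $s$, and $N_K(v)$ is a single ray $\R_+\nu$. Consequently $T_K(v)=\{w\in V\mid\langle\nu,w\rangle\le0\}$.

From $K_1+\Lambda s\subset K$ we get $\nu\in N_{K_1}(y)$, so $\nu\notin H$. An element of $V=V^{**}$ that annihilates $\ker\nu\subset V\subset V^*$ is, as a functional on $V$, a multiple of $\nu$. It must therefore be zero. Thus $\ker\nu$ is dense in $V^*$, and \eqref{e:bad} follows.
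\end{proof}

For cones, failure for one load implies failure for a generic load.

\begin{corollary}\label{c:generic}
Let $K$ be a cone that satisfies {\rm H($K$)} and is not admissible. Suppose in addition that $(\mathscr Fu)(t)=F(u(t))$, where $\|Fv\|_*\le c\|v\|^{p-1}$ on $V$. Then the loads for which Problem~\ref{P:VI} with $a=0$ is solvable form a meager subset of $X^*$.

In particular, for the heat equation in $H_0^1(\Omega)$, with $\Omega$ bounded, constraint $u\ge0$ and $u(0)=0$, a solution with $u'\in L^2(0,T;H^{-1}(\Omega))$ exists only for a meager set of $f\in L^2(0,T;H^{-1}(\Omega))$.
\end{corollary}

\begin{proof}
Let $G_n$ be the set of loads having a solution with $\|u'\|_{X^*}\le n$. It is closed, by coercivity, weak compactness in $\mathcal W$, the weak lower semicontinuity of $\langle u',u\rangle_X=\frac12|u(T)|^2$, and Minty's argument. Suppose that $G_n$ contains a ball of radius $2\delta$ about $f_0$. Choose $\tau$ with $\|f_0\|_{L^q(0,\tau;V^*)}<\delta$. Every load on $(0,\tau)$ of norm less than $\delta$, extended by $f_0$, belongs to $G_n$. So the problem on $(0,\tau)$ is solvable for all such loads.

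Now work on $(0,\tau)$, and let $(u,z)$ be monotonically related to the graph of $\mathscr B_0$. This graph is a cone, so $(su,sz)$ is also monotonically related to it for $s>0$. For small $s$, the load $sz+F(su)$ has norm less than $\delta$. The proof of Lemma~\ref{l:max}(i) then gives $sz\in\mathscr B_0(su)$, that is, $z\in\mathscr B_0u$. Hence $\mathscr B_0$ is maximal monotone. By Lemma~\ref{l:max}(ii) and Theorem~\ref{T:main}(ii), $K$ is admissible, a contradiction. So each $G_n$ is nowhere dense. Finally, the cone $\{v\ge0\}$ is not admissible, by Theorems~\ref{T:main}(i) and~\ref{T:local}.
\end{proof}

\section{Existence and compactness for quasi-variational inequalities}\label{S4}

We now return to Problem~\ref{P:QVI}. The conditions on $\gamma$, $\mathscr G$ and $\Psi$ and the fixed point scheme are adapted from~\cite{ZR}. The new ingredient is the estimate \eqref{e:2k}, which controls the time derivative in the absence of interior points.

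\begin{enumerate}
\item[H($\gamma$):] $Y$ is a separable reflexive Banach space, $\gamma\colon X\to Y$ is linear and bounded, and its restriction to $\mathcal W$ is compact.
\item[H($\mathscr G$):] $\mathscr G\colon Y\to2^{Y^*}$ has nonempty convex values and a sequentially strongly-weakly closed graph, and $\|\xi\|_{Y^*}\le c_{\mathscr G}\|y\|_Y^{p-1}+d_{\mathscr G}$ for $\xi\in\mathscr G(y)$, with $c_{\mathscr G},d_{\mathscr G}\ge0$.
\item[H($\Psi$):] $\Psi\colon X\times X\to\R$ is bounded on bounded sets and convex in its second argument, and
\begin{enumerate}
\item[(i)] $\Psi(w,0)-\Psi(w,y)\le c_\Psi(1+\|y\|_X^\beta)$ for all $w,y$, where $c_\Psi\ge0$ and $1\le\beta<p$;
\item[(ii)] $\limsup_n(\Psi(w_n,y_n)-\Psi(w_n,u_n))\le\Psi(w,y)-\Psi(w,u)$ whenever $w_n\wto w$ and $u_n\wto u$ in $\mathcal W$, and $y_n,y\in\mathcal W$ satisfy $y_n\to y$ in $X$.
\end{enumerate}
\item[H($\mathscr M$):] $\mathscr M(w)=\{u\in\mathscr N(w)\mid u(t)\in K(w)\text{ for a.e. }t\}$ for $w\in\mathcal W$, where
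\begin{enumerate}
\item[(i)] $K(w)$ satisfies H($K$) and is $\kappa$-admissible, with $\kappa$ independent of $w$;
\item[(ii)] $\mathscr N(w)\subset X$ is closed and convex and contains the ball of radius $d>0$ about $0$, with $d$ independent of $w$;
\item[(iii)] if $w_n\wto w$ in $\mathcal W$, then every weak limit in $\mathcal W$ of elements $u_n\in\mathscr M(w_n)\cap\mathcal W$ lies in $\mathscr M(w)$, and every $y\in\mathscr M(w)\cap\mathcal W$ is the limit in $X$ of elements $y_n\in\mathscr M(w_n)\cap\mathcal W$.
\end{enumerate}
\end{enumerate}

\begin{remark}
Condition H($\mathscr M$)(iii) is the Mosco continuity used in the proofs of~\cite{ZR}, and the choice $K(w)=V$ gives the interior condition of that paper. For an example without interior points, take $\mathscr N(w)=X$ and
$$
K(w)=\{v\in V\mid(v,e_j)\ge-\psi_j(w)\text{ for all }j\},
$$
where $(e_j)$ is as in Remark~\ref{r:ex}(iii) and each $\psi_j\colon\mathcal W\to[0,\infty)$ is sequentially weakly continuous. The first part of (iii) is checked one coordinate at a time. For the second, keep finitely many coordinates of $y$, truncate them at $-\psi_j(w_n)$, apply \eqref{e:moll}, and take a diagonal sequence.
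\end{remark}

\begin{theorem}\label{T:QVI}
Assume {\rm H($\mathscr F$)}, {\rm H($\gamma$)}, {\rm H($\mathscr G$)}, {\rm H($\Psi$)}, {\rm H($\mathscr M$)} and $c_{\mathscr F}>c_{\mathscr G}\|\gamma\|^p$. Then, for every $f\in X^*$, the set of solutions $u$ of Problem~\ref{P:QVI} is nonempty and weakly compact in $\mathcal W$. It is compact in $X$ if, in addition, $u_n\wto u$ in $\mathcal W$ and $\limsup_n\langle\mathscr Fu_n,u_n-u\rangle_X\le0$ together imply $u_n\to u$ in $X$.
\end{theorem}

\begin{proof}
For $(w,\xi)\in\mathcal W\times Y^*$, let $\mathscr S(w,\xi)$ be the set of $u\in\mathscr M(w)\cap\mathcal W$ such that
\begin{equation}\label{e:frozen}
\langle u'+\mathscr Fu-f+\gamma^*\xi,y-u\rangle_X\ge\Psi(w,u)-\Psi(w,y)\quad\text{for all }y\in\mathscr M(w)\cap\mathcal W.
\end{equation}
By Minty's argument, \eqref{e:frozen} is equivalent to
\begin{equation}\label{e:minty}
\langle y'+\mathscr Fy-f+\gamma^*\xi,y-u\rangle_X\ge\Psi(w,u)-\Psi(w,y)\quad\text{for all }y\in\mathscr M(w)\cap\mathcal W.
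\end{equation}
In particular, $\mathscr S(w,\xi)$ is convex.

\smallskip\noindent
{\bf Step 1.} \emph{The set $\mathscr S(w,\xi)$ is nonempty, and is bounded in $\mathcal W$ in terms of bounds for $\|w\|_X$ and $\|\xi\|_{Y^*}$.}
If $y\in\mathscr M(w)$ and $0<s<1$, then $sy\in\operatorname{int}\mathscr N(w)$. Applying \eqref{e:moll} to $sy$ shows that $\mathscr M(w)\cap\mathcal W$ is dense in $\mathscr M(w)$. The function $\Psi(w,\cdot)$ is convex and locally bounded, hence continuous. So \eqref{e:frozen} extends to all $y\in\mathscr M(w)$.

Put $\Phi=\Psi(w,\cdot)+I_{\mathscr N(w)}$, and let $\mathscr B_0$ be the operator associated with $K(w)$. As $\Phi$ is finite and continuous near $0$, the sum rule for subdifferentials shows that $u\in\mathscr S(w,\xi)$ if and only if
\begin{equation}\label{e:incl}
z+\mathscr Fu+\zeta=f-\gamma^*\xi\quad\text{for some }z\in\mathscr B_0u,\ \zeta\in\partial\Phi(u).
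\end{equation}
The operator $\mathscr B_0$ is maximal monotone by Lemmas~\ref{l:suff} and~\ref{l:max}. By Proposition~\ref{p:mono}, so is $\mathscr B_0+\mathscr F+\partial\Phi$. Testing \eqref{e:incl} with $u$ and using $\langle z,u\rangle_X\ge0$, we get
\begin{equation}\label{e:Xbound}
c_{\mathscr F}\|u\|_X^p\le d_{\mathscr F}+c_\Psi(1+\|u\|_X^\beta)+\|f-\gamma^*\xi\|_{X^*}\|u\|_X.
\end{equation}
The same computation applies to any right-hand side. Hence the sum has a bounded inverse and is surjective, so $\mathscr S(w,\xi)\ne\emptyset$.

The subgradient inequality on the ball of radius $d$ gives
$$
d\|\zeta\|_{X^*}\le\langle\zeta,u\rangle_X+\sup_{\|y\|_X\le d}\Psi(w,y)-\Psi(w,u),
$$
and $\langle\zeta,u\rangle_X\le\langle f-\gamma^*\xi-\mathscr Fu,u\rangle_X$. Together with \eqref{e:Xbound}, this bounds $\zeta$. Then \eqref{e:incl} bounds $z$, and \eqref{e:2k} bounds $u'$.

\smallskip\noindent
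{\bf Step 2.} \emph{The map $\mathcal Q(w,\xi)=\mathscr S(w,\xi)\times\mathscr G(\gamma w)$ has a sequentially weakly closed graph.}
Let $u_n\in\mathscr S(w_n,\xi_n)$, with $w_n\wto w$ and $u_n\wto u$ in $\mathcal W$, and $\xi_n\wto\xi$ in $Y^*$. Then $u\in\mathscr M(w)$. Given $y\in\mathscr M(w)\cap\mathcal W$, test the inequality for $u_n$ with the element $y_n$ from H($\mathscr M$)(iii). Since $u_n'+\mathscr Fu_n-f+\gamma^*\xi_n$ is bounded in $X^*$ and $y_n\to y$ in $X$, monotonicity gives
$$
\langle y'+\mathscr Fy-f,y-u_n\rangle_X+\langle\xi_n,\gamma(y-u_n)\rangle_Y+o(1)\ge\Psi(w_n,u_n)-\Psi(w_n,y_n).
$$
By H($\gamma$) and H($\Psi$)(ii), we obtain \eqref{e:minty} in the limit. The second component of $\mathcal Q$ is closed by H($\gamma$) and H($\mathscr G$).

\smallskip\noindent
{\bf Step 3.} \emph{Existence and compactness.}
Choose $R>0$ so that, for all $s>R$,
$$
(c_{\mathscr F}-c_{\mathscr G}\|\gamma\|^p)s^p>d_{\mathscr F}+c_\Psi(1+s^\beta)+(\|f\|_{X^*}+d_{\mathscr G}\|\gamma\|)s.
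$$
By \eqref{e:Xbound}, an element $u\in\mathscr S(w,\xi)$ satisfies $\|u\|_X\le R$ whenever
\begin{equation}\label{e:xi}
\|\xi\|_{Y^*}\le c_{\mathscr G}\|\gamma\|^{p-1}\max\{R,\|u\|_X\}^{p-1}+d_{\mathscr G}.
\end{equation}
Put $R_1=c_{\mathscr G}\|\gamma\|^{p-1}R^{p-1}+d_{\mathscr G}$. Let $R_2$ be the bound for $\|u'\|_{X^*}$ that Step 1 gives for $\|w\|_X\le R$ and $\|\xi\|_{Y^*}\le R_1$. Then $\mathcal Q$ maps
$$
\mathscr D=\{(w,\xi)\in\mathcal W\times Y^*\mid\|w\|_X\le R,\ \|w'\|_{X^*}\le R_2,\ \|\xi\|_{Y^*}\le R_1\}
$$
into itself. Theorem~\ref{t:fan} gives a fixed point, and the fixed points of $\mathcal Q$ are exactly the solutions $(u,\xi)$ of Problem~\ref{P:QVI}. Every solution satisfies \eqref{e:xi}, and therefore lies in $\mathscr D$. By Step 2, the solution set is weakly compact.

Finally, let $u_n$ be solutions with $u_n\wto u$ in $\mathcal W$. Test with $y_n\in\mathscr M(u_n)\cap\mathcal W$ such that $y_n\to u$ in $X$. By H($\gamma$), H($\Psi$)(ii) and the monotonicity of the time derivative,
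$$
\limsup_n\langle\mathscr Fu_n,u_n-u\rangle_X\le\limsup_n\langle u_n',u-u_n\rangle_X\le\lim_n\langle u',u-u_n\rangle_X=0.
$$
Under the additional assumption, $u_n\to u$ in $X$.
\end{proof}

\section{Conclusions}\label{S5}

For a fixed closed convex set containing the origin and a strictly monotone operator satisfying H($\mathscr F$), strong solvability for all loads and all initial values depends only on the position of the set in the evolution triple. The criterion holds for constraints on finitely many moments against elements of $V$, and for bounds on the coefficients in an orthonormal basis of $H$ that is unconditional in $V$. It fails for the nontrivial pointwise constraints of Theorem~\ref{T:local} and, when $V\neq H$, for bounded convex bodies. For these sets one must restrict the loads or work with weak solutions. Where the criterion holds uniformly, the existence and compactness theory of~\cite{ZR} extends to constraints imposed at every instant.

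Two matters are not settled here. We have not treated sets that vary in time. Also, if only the initial value zero is prescribed and no estimate is required, we have proved the conditions of Theorem~\ref{T:main}(ii) to be necessary for all sets, but sufficient only for cones and for sets compact in $H$.

\begin{thebibliography}{99}

\bibitem{Att} H. Attouch, \emph{Variational Convergence for Functions and Operators}, Pitman, Boston, 1984.

\bibitem{Barbu} V. Barbu, \emph{Nonlinear Differential Equations of Monotone Types in Banach Spaces}, Springer, New York, 2010.

\bibitem{Br72} H. Br\'ezis, Probl\`emes unilat\'eraux, \emph{J. Math. Pures Appl.} 51 (1972), 1--168.

\bibitem{Br73} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{Donati} F. Donati, A penalty method approach to strong solutions of some nonlinear parabolic unilateral problems, \emph{Nonlinear Anal.} 6 (1982), 585--597.

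\bibitem{Fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, \emph{Proc. Nat. Acad. Sci. U.S.A.} 38 (1952), 121--126.

\bibitem{Fonf} V.P. Fonf, On exposed and smooth points of convex bodies in Banach spaces, \emph{Bull. London Math. Soc.} 28 (1996), 51--58.

\bibitem{GKN1} M. Gokieli, N. Kenmochi, M. Niezg\'odka, A new approach to variational inequalities of parabolic type, arXiv:1706.06528.

\bibitem{GKN2} M. Gokieli, N. Kenmochi, M. Niezg\'odka, Parabolic quasi-variational inequalities (I): semimonotone operator approach, arXiv:2009.14129.

\bibitem{Kash} T. Kashiwabara, Local-in-time strong solvability of Navier--Stokes type variational inequalities by Rothe's method, arXiv:2601.09190.

\bibitem{LP} J. Lindenstrauss, R.R. Phelps, Extreme point properties of convex bodies in reflexive Banach spaces, \emph{Israel J. Math.} 6 (1968), 39--48.

\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, Paris, 1969.

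\bibitem{LS} J.-L. Lions, G. Stampacchia, Variational inequalities, \emph{Comm. Pure Appl. Math.} 20 (1967), 493--519.

\bibitem{Mig} S. Mig\'orski, Well-posedness of constrained evolutionary differential variational-hemivariational inequalities with applications, arXiv:2309.06516.

\bibitem{MRS} F. Miranda, J.F. Rodrigues, L. Santos, Evolutionary quasi-variational and variational inequalities with constraints on the derivatives, arXiv:1805.06190.

\bibitem{Rock} R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, \emph{Trans. Amer. Math. Soc.} 149 (1970), 75--88.

\bibitem{Simon} J. Simon, On the existence of the pressure for solutions of the variational Navier--Stokes equations, \emph{J. Math. Fluid Mech.} 1 (1999), 225--234.

\bibitem{TV} F. Tantardini, A. Veeser, The $L^2$-projection and quasi-optimality of Galerkin methods for parabolic equations, \emph{SIAM J. Numer. Anal.} 54 (2016), 317--340.

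\bibitem{Wachs} D. Wachsmuth, The regularity of the positive part of functions in $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ with applications to parabolic equations, \emph{Comment. Math. Univ. Carolin.} 57 (2016), 327--332.

\bibitem{ZR} S. Zeng, V.D. R\u adulescu, A new class of evolution multivalued quasi-variational inequalities I: existence and nonsmooth optimal control, arXiv:2405.17810.

\end{thebibliography}

\end{document}
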